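\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\sgd}{\mathrm{sgd}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\XR}{\mathcal{X}_R}
\newcommand{\mass}{\bar\mu_R}
\newcommand{\Kop}{\mathsf{K}_\infty}
\newcommand{\Wt}{\widetilde W}
\newcommand{\Gi}{G_{\rm init}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}

\title{A Short Proof of the Non-asymptotic NTK Bound for Stochastic Gradient Descent in Score-based Generative Models}
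\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Score-based Generative Models (SGMs) are trained by running Stochastic Gradient Descent (SGD) on a weighted denoising loss. For wide two-layer ReLU denoisers and sub-Gaussian data, Strasman, Surendran and Le Corff bounded the resulting score error in terms of the spectrum of the Neural Tangent Kernel (NTK). Their proof uses VC theory to compare the finite-width kernel with its limit uniformly over the inputs, tracks a separate linearization error, and ends with a bootstrap. We give a short, self-contained proof that needs none of these three steps. We write each SGD step exactly as a step of kernel SGD with a perturbed kernel, and we bound the perturbation on average over the inputs. The initialization is handled by one application of the bounded differences inequality. The resulting bound has explicit constants, holds at every width, and implies the original theorem.
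\end{abstract}

\section{Introduction}

Score-based generative models produce samples by reversing a noising process, with a drift that is learned by regression on noisy data \citep{vincent2011,ho2020,song2021}. Most guarantees on the generated distribution take the error of this regression as given. Bounding it for the network that training actually returns is a separate problem. \citet{han2024} treated gradient descent with bounded data, using the Neural Tangent Kernel of \citet{jacot2018}. The main theorem of \citet[Theorem~4.1]{strasman2026} covers one-pass SGD, sub-Gaussian data and a general weighting of the noise levels.

The proof of that theorem adapts the analysis of streaming SGD by \citet{zhu2021}, which builds on \citet{su2019}. These are the closest arguments known to us. The error is propagated by the random, time-dependent empirical NTK, and each step leaves a linearization remainder. The products of empirical operators are then compared with products of limiting ones. Both the comparison and the remainder are estimated in supremum norm, by VC bounds. For vector outputs, \citet{strasman2026} also use the Sauer--Shelah lemma, covariance estimation and a bound on the norm of a random matrix. An induction on the final bound keeps the weights near their initial values. Other comparisons between network SGD and kernel SGD rely on regularization and smooth activations \citep{nitanda2021,cao2024}, and do not give this result.

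In this work we prove the theorem with four short lemmas, in place of the original eighteen. Several ingredients are borrowed. The localization to a ball, the spectral cutoff and the idea of an a priori polynomial bound on the error come from the works above. Averaging the Jacobian along a step is a device of \citet{oymak2019}. The martingale decomposition with deterministic operators is standard in online kernel learning \citep{ying2008,tarres2014}. The observation that only neurons with a small initial preactivation can switch is used by \citet{du2019}. Concentration of random features in an integrated norm appears in \citet{rahimi2008}, and \citet{bowman2022} compare a wide network with the limiting kernel flow in $L_2$.

Our contributions are the following.
\begin{itemize}
\item We show that the only property of the initialization that is needed is a bound on one number, an $L_4$ norm under the law of the inputs. This number controls the initial kernel and the activation switches together, for all radii and step sizes. No uniform concentration over the inputs and no random matrix theory are used.
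\item We use an exact recursion in which the kernel drift and the linearization error are a single term. It gives an a priori bound that is sharp enough to make the bootstrap unnecessary.
\item We obtain a bound that is valid at every width (Theorem~\ref{th:main}), and deduce the theorem of \citet{strasman2026} with universal constant $24$ (Corollary~\ref{cor:ssl}).
\end{itemize}

\section{Notation and Background}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and for operator norms, $\|\cdot\|_F$ for the Frobenius norm, $a\vee b=\max\{a,b\}$ and $y_+=y\vee0$. Throughout, $Z\sim\mathcal N(0,\Id_d)$ and $\mu_Z=\E\|Z\|$. We use two textbook concentration inequalities \citep[Theorems~5.6 and~6.2]{boucheron2013}.
\begin{itemize}
\item \emph{Gaussian concentration.} For $r\ge0$, $\Prob(\|Z\|>\mu_Z+r)\le\rme^{-r^2/2}$.
\item \emph{Bounded differences.} Let $\Phi$ be a function of $m$ independent variables that changes by at most $\Delta$ when one of them is changed. Then $\Phi\le\E\Phi+\Delta\sqrt{m\log(1/\delta)/2}$ with probability at least $1-\delta$.
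\end{itemize}

\subsection{Score-based Generative Models}

\paragraph{Noised data.}
Let $X_0\sim\pi_{\rm data}$ be independent of $Z$. At time $t\in(0,T]$, the forward process has the law of $X_t=m_tX_0+\sigma_tZ$. The proof uses only that $0<m_t\le1$ and $0<\sigma_t\le\sigma_T$, which holds for the linear diffusions of \citet{strasman2026}. A training input is $U=(X_\tau,\tau)$, where $\tau$ is independent of $(X_0,Z)$ and has density $q$ on $(0,T]$. We denote the law of $U$ by $\nu$.

\paragraph{Score matching.}
The score of $X_t$ at $x$ equals $(m_tf^\star(x,t)-x)/\sigma_t^2$, where $f^\star(x,t)=\E[X_0\mid X_t=x]$. When $f^\star$ is replaced by a network $f(\cdot\,;W)$, the score matching loss with weighting $\lambda$ becomes
\[
\Loss(W)=\frac12\int_0^Tc(t)\,\E\|f(X_t,t;W)-f^\star(X_t,t)\|^2\,q(t)\,\rmd t,
\qquad c(t)=\frac{\lambda(t)m_t^2}{q(t)\sigma_t^4}>0 .
\]
As in the original work, we assume that $c_\infty=\sup_tc(t)<\infty$. The target noise $\xi=X_0-f^\star(U)$ is centered given $U$, and we set $\tau_c^2=\E[c(\tau)\|\xi\|^2]$.

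\section{Overparameterized Two-Layer Networks: A Direct Approach}

\subsection{Setting}

\paragraph{Network and algorithm.}
For $u=(x,t)\in\R^{d+1}$, let
\[
f(u;W)=\frac1{\sqrt m}\sum_{i=1}^mA_i\,(W_i^\top u)_+ .
\]
The columns $A_i$ of $A\in\R^{d\times m}$ have independent Rademacher entries and are not trained. The initial weights $W_i^{(0)}\sim\mathcal N(0,\Id_{d+1})$ are independent of each other and of $A$. Given independent copies $(X_0^{(k)},U_k)$ of $(X_0,U)$, where $U_k$ has time component $t_k$, the SGD iterates are
\begin{equation}\label{eq:sgd}
W_i^{(k+1)}=W_i^{(k)}+\frac{\gamma_k\,c(t_k)}{\sqrt m}\,\un\{W_i^{(k)\top}U_k\ge0\}\,
A_i^\top\big(X_0^{(k)}-f(U_k;W^{(k)})\big)\,U_k,
\qquad\gamma_k=\frac{C_\gamma}{k+1}.
\end{equation}
We write $\E_\sgd$ for the expectation over the samples, given the initialization $(A,W^{(0)})$.

\paragraph{Localized quantities.}
For $R>0$, let $\XR=\{(x,t):\|x\|\le R,\ 0<t\le T\}$ and $B_R=\sqrt{R^2+T^2}$. Define the measure $\mu_R(\rmd u)=c(t)\un_{\XR}(u)\,\nu(\rmd u)$, with total mass $\mass\le c_\infty$, and let $\|\cdot\|_R$ be the norm of $L_2(\mu_R)$. The initial error is $\Delta_0=f^\star-f(\cdot\,;W^{(0)})$. Set
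\[
D_0=\|\Delta_0\|_R+\tau_c,\qquad
\omega=\frac{\|A\|^2}{m},\qquad
\Lambda_R=(d+\omega)B_R^2\sqrt{c_\infty\mass},\qquad
\eta=C_\gamma B_R^2\sqrt{c_\infty\mass}.
\]
The number $\eta$ is the effective step size. Since $\omega\le\|A\|_F^2/m=d$,
\begin{equation}\label{eq:small}
C_\gamma<\frac1{2\Lambda_R}\qquad\Longrightarrow\qquad d\eta<\frac12\quad\text{and}\quad\omega\eta<\frac14 .
\end{equation}

\paragraph{Neural Tangent Kernel.}
With $w\sim\mathcal N(0,\Id_{d+1})$, the limiting kernel is
\[
K_\infty(u,u')=(u^\top u')\,h(u,u')\,\Id_d,\qquad h(u,u')=\Prob(w^\top u\ge0,\ w^\top u'\ge0).
\]
It is the Gram kernel of the features $u\un\{w^\top u\ge0\}$ and is bounded by $B_R^2$ on $\XR\times\XR$. Its integral operator $\Kop$ on $L_2(\mu_R;\R^d)$ is therefore compact and positive semidefinite, with norm at most $B_R^2\mass$. Let $\kappa_1\ge\kappa_2\ge\cdots$ be its eigenvalues. Let $\mathcal R(\Delta_0,r)$ be the norm of the component of $\Delta_0$ orthogonal to the first $r$ eigenfunctions, so that any part of $\Delta_0$ in the null space is counted. The spectral term is
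\[
\Err_{\rm spec}=\sqrt2\,\inf_{r\ge1}\Big\{\prod_{k=0}^{n-1}(1-\gamma_k\kappa_r)\,\|\Delta_0\|_R+\mathcal R(\Delta_0,r)\Big\}.
\]

\subsection{Convergence Result}

\begin{assumption}\label{ass:data}
For some $C_0,\nu_0>0$ and all $r\ge0$, $\Prob(\|X_0\|>r)\le C_0\exp(-r^2/(2\nu_0^2))$.
\end{assumption}

Outside $\XR$, the network is controlled up to a horizon $N$ by constants $a,b\ge0$ and $p\ge1$ such that
\begin{equation}\label{eq:growth}
\big(\E_\sgd\|f(x,t;W^{(n)})\|^4\big)^{1/4}\le a+b\|x\|^p\qquad\text{for all $(x,t)$ and all $0\le n\le N$.}
\end{equation}
\citet{strasman2026} assume this bound for $\|f(x,t;W^{(n)})\|$ itself, which implies~\eqref{eq:growth}. Appendix~\ref{app:growth} explains why we prefer the weaker form. Our tail term is exactly theirs:
\[
\Err_{\rm tail}=(C_1+C_2)\Big(\int_0^T\psi(t)q(t)\,\rmd t\Big)^{1/2},\qquad
\psi(t)=\exp\Big(-\frac{(R-\sigma_t\mu_Z)^2}{16(\sigma_t^2\vee m_t^2\nu_0^2)}\Big).
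\]
Here, with $M_{0,r}=C_0(2\nu_0^2)^{r/2}\Gamma(r/2+1)$ and $M_{t,r}=2^{r-1}(m_t^rM_{0,r}+\sigma_t^r\E\|Z\|^r)$ for $t>0$,
\begin{align*}
C_1&=(1+C_0)N\Big(\int_0^Tc(t)q(t)\big[M_{0,2}+2a^2+2b^2M_{t,2p}\big]\rmd t\Big)^{1/2},\\
C_2&=\Big(\tfrac12\sqrt{1+C_0}\,c_\infty H_\infty\Big)^{1/2},\qquad
H_\infty=\sup_t\Big[2\sqrt{M_{0,4}}+4\sqrt2\sqrt{a^4+b^4M_{t,4p}}\Big].
\end{align*}
The width enters through the threshold
\[
\mathfrak m_\star=d^2V_N^2\max\big\{\log(\rme/\delta),\ V_N\,\mass B_R^2C_\gamma^2D_0^2\big\},
\qquad V_N=\frac{N^{\Lambda_RC_\gamma}\log(\rme N)}{\eta}.
\]

\begin{theorem}\label{th:main}
Let Assumption~\ref{ass:data} hold, and let $m\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over the initialization, the following holds simultaneously for all $R>\sigma_T\mu_Z$, all $0<C_\gamma<1/(2\Lambda_R)$, all $1\le n\le N$ and all $(a,b,p)$ satisfying~\eqref{eq:growth}:
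\[
\E_\sgd\Big[\sqrt{\Loss(W^{(n)})}\Big]\le\frac12\,\Err_{\rm spec}
+\Big(3+21\Big(\frac{\mathfrak m_\star}{m}\Big)^{1/4}\Big)\eta D_0+\Err_{\rm tail}.
\]
\end{theorem}

To state the original result, put $\bar\eta=\eta\,\rme^{\Lambda_RC_\gamma}\big(1+(1-2\Lambda_RC_\gamma)^{-1}\big)^{1/2}$. In our notation, its two other error terms and its width threshold are
\begin{align*}
\Err_{\rm ker}&=C\,\mass B_R^2\,d\,C_\gamma\log(N+1)\sqrt{\frac{d\log m+\log(1/\delta)}m}\;D_0,\\
\Err_{\rm sto}&=C\Big(1+\sqrt{\frac dm}+\sqrt{\frac{\log(1/\delta)}m}\Big)^2\bar\eta\,D_0,\\
\mathfrak m_R&=\max\Big\{\mass^3B_R^6C_\gamma^4,\ \frac1{\eta^4},\ \frac{\Theta^2\mass B_R^2C_\gamma^2}{\eta^4}\Big\}
(N+1)^{4\Lambda_RC_\gamma}d^3\big(d+\log(1/\delta)\big)\log^4(\rme(N+1)),
\end{align*}
where $\Theta=1+\mass B_R^2dC_\gamma\log(N+1)+\bar\eta$.

\begin{corollary}[{\citealp[Theorem~4.1]{strasman2026}}]\label{cor:ssl}
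On the event of Theorem~\ref{th:main} and under its conditions, if $m\ge(1\vee D_0^2)\,\mathfrak m_R$, then, with $C=24$,
\[
\E_\sgd\Big[\sqrt{\Loss(W^{(n)})}\Big]\le\Err_{\rm spec}+\Err_{\rm ker}+\Err_{\rm sto}+\Err_{\rm tail}.
\]
\end{corollary}

The factor $1\vee D_0^2$ is not an additional hypothesis. The original width condition is defined by $m\gtrsim\mathfrak m_R$, with a hidden constant that is allowed to depend on $\|\Delta_0\|_R^2+\tau_c^2$ \citep[Appendix~B.6, bound on $I_1$]{strasman2026}. Since $D_0^2$ is at most twice this quantity, our factor is an explicit value for that constant. The original statement also imposes a second step-size restriction, $C_\gamma<\Gamma_R$, which we do not need. Our proof does not use the term $\Err_{\rm ker}$, and the smaller threshold $m\ge\mathfrak m_\star$ already suffices.

\paragraph{Sketch of proof.}
We let SGD skip the samples that fall outside $\XR$, at the cost of $\Err_{\rm tail}$. An increment of the ReLU is the increment of its argument times a slope in $[0,1]$. The error $\Delta_k$ therefore satisfies exactly
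\[
\Delta_{k+1}(u)=\Delta_k(u)-\gamma_kc_k\,(u^\top U_k)\,G_k(u)\,e_k,\qquad\|G_k(u)\|\le\omega,
\]
where $c_k$ is the weight of the sample and $e_k$ its residual. This alone shows that the error grows at most like $k^{\omega\eta}$, which also bounds the displacement of the weights. Replacing $G_k(u)$ by $h(u,U_k)\Id_d$ gives a step of kernel SGD, that is, a deterministic contraction plus a martingale increment. In the cost of this replacement, $u$ is integrated by the norm and $U_k$ by the expectation, so a bound on average over pairs of inputs is enough. The complete proof is in Appendix~\ref{app:proof}.

\section{Discussion}

Two features of the problem make the short proof possible. First, each sample is fresh and the loss is an integral, so the kernel is never needed at a worst-case input. Second, the exact recursion lowers the a priori growth exponent from $(d+\omega)\eta$ to $\omega\eta$, which is at most half as large. The original width condition absorbs this slower growth directly, so the final bound need not be fed back into its own proof.

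The scope of the result is unchanged. It concerns two-layer networks in the kernel regime, and the term $\eta D_0$ does not decrease with $n$. Since Theorem~\ref{th:main} bounds the same quantity as the original theorem, it can replace it in the generation bound of \citet[Corollary~4.1]{strasman2026}.

\begin{thebibliography}{99}

\bibitem[Boucheron et~al.(2013)]{boucheron2013}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\newblock \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\bibitem[Bowman and Mont\'ufar(2022)]{bowman2022}
B.~Bowman and G.~Mont\'ufar.
\newblock Spectral bias outside the training set for deep networks in the kernel regime. In \emph{NeurIPS}, 2022. arXiv:2206.02927.

\bibitem[Cao et~al.(2024)]{cao2024}
D.~Cao, Z.-C. Guo, and L.~Shi.
\newblock Generalization analysis of online stochastic gradient descent for overparameterized two-layer neural networks. arXiv:2407.07670, 2024.

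\bibitem[Du et~al.(2019)]{du2019}
S.~S. Du, X.~Zhai, B.~P\'oczos, and A.~Singh.
\newblock Gradient descent provably optimizes over-parameterized neural networks. In \emph{ICLR}, 2019.

\bibitem[Han et~al.(2024)]{han2024}
Y.~Han, M.~Razaviyayn, and R.~Xu.
\newblock Neural network-based score estimation in diffusion models: Optimization and generalization. In \emph{ICLR}, 2024.

\bibitem[Ho et~al.(2020)]{ho2020}
J.~Ho, A.~Jain, and P.~Abbeel.
\newblock Denoising diffusion probabilistic models. In \emph{NeurIPS}, 2020.

\bibitem[Jacot et~al.(2018)]{jacot2018}
A.~Jacot, F.~Gabriel, and C.~Hongler.
\newblock Neural tangent kernel: Convergence and generalization in neural networks. In \emph{NeurIPS}, 2018.

\bibitem[Nitanda and Suzuki(2021)]{nitanda2021}
A.~Nitanda and T.~Suzuki.
\newblock Optimal rates for averaged stochastic gradient descent under neural tangent kernel regime. In \emph{ICLR}, 2021. arXiv:2006.12297.

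\bibitem[Oymak and Soltanolkotabi(2019)]{oymak2019}
S.~Oymak and M.~Soltanolkotabi.
\newblock Overparameterized nonlinear learning: Gradient descent takes the shortest path? In \emph{ICML}, 2019. arXiv:1812.10004.

\bibitem[Rahimi and Recht(2008)]{rahimi2008}
A.~Rahimi and B.~Recht.
\newblock Weighted sums of random kitchen sinks: Replacing minimization with randomization in learning. In \emph{NeurIPS}, 2008.

\bibitem[Song et~al.(2021)]{song2021}
Y.~Song, J.~Sohl-Dickstein, D.~P. Kingma, A.~Kumar, S.~Ermon, and B.~Poole.
\newblock Score-based generative modeling through stochastic differential equations. In \emph{ICLR}, 2021.

\bibitem[Strasman et~al.(2026)]{strasman2026}
S.~Strasman, S.~Surendran, and S.~Le~Corff.
\newblock Non-asymptotic convergence of stochastic gradient descent in score-based generative models. arXiv:2607.04775, 2026.

\bibitem[Su and Yang(2019)]{su2019}
L.~Su and P.~Yang.
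\newblock On learning over-parameterized neural networks: A functional approximation perspective. In \emph{NeurIPS}, 2019.

\bibitem[Tarr\`es and Yao(2014)]{tarres2014}
P.~Tarr\`es and Y.~Yao.
\newblock Online learning as stochastic approximation of regularization paths: Optimality and almost-sure convergence. \emph{IEEE Transactions on Information Theory}, 60(9):5716--5735, 2014.

\bibitem[Vincent(2011)]{vincent2011}
P.~Vincent.
\newblock A connection between score matching and denoising autoencoders. \emph{Neural Computation}, 23(7):1661--1674, 2011.

\bibitem[Ying and Pontil(2008)]{ying2008}
Y.~Ying and M.~Pontil.
\newblock Online gradient descent learning algorithms. \emph{Foundations of Computational Mathematics}, 8(5):561--596, 2008.

\bibitem[Zhu and Xu(2021)]{zhu2021}
H.~Zhu and J.~Xu.
\newblock One-pass stochastic gradient descent in overparametrized two-layer neural networks. In \emph{AISTATS}, 2021. arXiv:2105.00262.

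\end{thebibliography}

\appendix

\section{Proof of the main theorem}\label{app:proof}

\paragraph{Conditioning and truncated iterates.}
Except in Lemma~\ref{lem:init}, the initialization is fixed and $\E=\E_\sgd$. The parameters are as in Theorem~\ref{th:main}, so~\eqref{eq:small} applies. Let $\mathcal F_k$ be generated by the samples of index less than $k$. Put $c_k=c(t_k)\un_{\XR}(U_k)$, so that $\E[c_k\,g(U_k)]=\int g\,\rmd\mu_R$ for every integrable $g$. Let $\Wt^{(k)}$ follow~\eqref{eq:sgd} from $W^{(0)}$, with the same samples and with $c_k$ in place of $c(t_k)$. Define
\[
\Delta_k=f^\star-f(\cdot\,;\Wt^{(k)}),\qquad
e_k=X_0^{(k)}-f(U_k;\Wt^{(k)})=\Delta_k(U_k)+\xi_k .
\]
The function $\Delta_k$ is $\mathcal F_k$-measurable, and $\E[\xi_k\mid U_k,\mathcal F_k]=0$.

\subsection{Localization}

\begin{lemma}\label{lem:loc}
For $n\le N$, $\ \E\sqrt{\Loss(W^{(n)})}\le\E\|\Delta_n\|_R/\sqrt2+\Err_{\rm tail}$.
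\end{lemma}

\begin{proof}
Write $\Loss=\Loss(W^{(n)})$, and let $\Loss_{\rm out}$ be the part of this integral where $\|X_t\|>R$. On the event $\Omega$ that $U_0,\dots,U_{n-1}\in\XR$, we have $W^{(n)}=\Wt^{(n)}$ and $\Loss=\frac12\|\Delta_n\|_R^2+\Loss_{\rm out}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:split}
\E\sqrt\Loss\le\frac{\E\|\Delta_n\|_R}{\sqrt2}+\big(\Prob(\Omega^c)\,\E\Loss\big)^{1/2}+\big(\E\Loss_{\rm out}\big)^{1/2}.
\end{equation}
If $\|X_t\|>R$, then $m_t\|X_0\|$ or $\sigma_t(\|Z\|-\mu_Z)$ exceeds $(R-\sigma_t\mu_Z)/2>0$. Assumption~\ref{ass:data} and Gaussian concentration give $\Prob(\|X_t\|>R)\le(1+C_0)\psi(t)^2$. With $J=\int_0^T\psi q$, it follows that $\Prob(\Omega^c)\le(1+C_0)NJ$.

Integrating the tail in Assumption~\ref{ass:data} gives $\E\|X_0\|^r\le M_{0,r}$. For $r\ge1$, convexity then gives $\E\|X_t\|^r\le M_{t,r}$ and $\E\|f^\star(X_t,t)\|^r\le M_{0,r}$. Let $g_t=f^\star(X_t,t)-f(X_t,t;W^{(n)})$, with $X_t$ independent of the samples. By~\eqref{eq:growth} and $\|y-y'\|^2\le2\|y\|^2+2\|y'\|^2$,
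\[
\tfrac12\E\|g_t\|^2\le M_{0,2}+2a^2+2b^2M_{t,2p},\qquad
\big(\E\|g_t\|^4\big)^{1/2}\le2\sqrt{M_{0,4}}+2\sqrt{8(a^4+b^4M_{t,4p})}\le H_\infty .
\]
By the first bound, the middle term of~\eqref{eq:split} is at most $C_1\sqrt J$. The second bound and Cauchy--Schwarz give $\E\Loss_{\rm out}\le\frac12c_\infty H_\infty\sqrt{1+C_0}\,J=C_2^2J$.
\end{proof}

\subsection{Error decomposition}

For real $y,y'$, we have $y'_+-y_+=s\,(y'-y)$ with $s=\int_0^1\un\{(1-z)y+zy'\ge0\}\,\rmd z\in[0,1]$. Let $s_i^k(u)$ be this slope for $y=\Wt_i^{(k)\top}u$ and $y'=\Wt_i^{(k+1)\top}u$. Inserting the update of $\Wt_i^{(k)}$ gives the identity
\begin{equation}\label{eq:exact}
\begin{gathered}
\Delta_{k+1}(u)=\Delta_k(u)-\gamma_kc_k\,(u^\top U_k)\,G_k(u)\,e_k,\\
G_k(u)=\frac1m\sum_{i=1}^ms_i^k(u)\,\un\{\Wt_i^{(k)\top}U_k\ge0\}\,A_iA_i^\top .
\end{gathered}
\end{equation}
Since $0\preceq G_k(u)\preceq AA^\top/m$, we have $\|G_k(u)\|\le\omega$.

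\begin{lemma}\label{lem:apriori}
Let $D_k=(\E\|\Delta_k\|_R^2)^{1/2}+\tau_c$. Then $\E[c_k\|e_k\|^2]\le D_k^2$ and $D_k\le2(k+1)^{\omega\eta}D_0$.
\end{lemma}

\begin{proof}
As $\xi_k$ is conditionally centered, $\E[c_k\|e_k\|^2]=\E\|\Delta_k\|_R^2+\E[c_k\|\xi_k\|^2]\le D_k^2$. By~\eqref{eq:exact},
\[
\|\Delta_{k+1}-\Delta_k\|_R\le\gamma_k\,\omega B_R^2\sqrt{\mass}\;c_k\|e_k\| .
\]
Minkowski's inequality and $c_k^2\le c_\infty c_k$ give $D_{k+1}\le\big(1+\frac{\omega\eta}{k+1}\big)D_k$. Hence $D_k\le\rme^{\omega\eta(1+\log(k+1))}D_0$, and $\rme^{\omega\eta}\le2$ by~\eqref{eq:small}.
\end{proof}

We now replace $G_k(u)$ by $h(u,U_k)\Id_d$. Set
\[
Y_k=c_kK_\infty(\cdot,U_k)e_k,\qquad v_k=Y_k-\Kop\Delta_k,\qquad
r_k(u)=c_k(u^\top U_k)\big(G_k(u)-h(u,U_k)\Id_d\big)e_k .
\]
Then~\eqref{eq:exact} reads $\Delta_{k+1}=(\mathsf I-\gamma_k\Kop)\Delta_k-\gamma_kv_k-\gamma_kr_k$. Fix $n\le N$ and let $\Pi_k=\prod_{j=k}^{n-1}(\mathsf I-\gamma_j\Kop)$, with $\Pi_n=\mathsf I$. These operators do not depend on the samples. Each factor has its spectrum in $[0,1]$, because $\gamma_j\|\Kop\|\le C_\gamma B_R^2\mass\le\eta<1$. Unrolling the recursion gives
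\begin{equation}\label{eq:decomp}
\|\Delta_n\|_R\le\|\Pi_0\Delta_0\|_R+\Big\|\sum_{k<n}\gamma_k\Pi_{k+1}v_k\Big\|_R+\sum_{k<N}\gamma_k\|r_k\|_R .
\end{equation}

\subsection{First and second terms}

The operator $\Pi_0$ has norm $\prod_{k<n}(1-\gamma_k\kappa_r)$ on the span of the first $r$ eigenfunctions, and norm at most $1$ on its orthogonal complement. Therefore
\begin{equation}\label{eq:first}
\|\Pi_0\Delta_0\|_R\le\Err_{\rm spec}/\sqrt2 .
\end{equation}

Since $\E[Y_k\mid\mathcal F_k]=\Kop\Delta_k$, the $\Pi_{k+1}v_k$ are martingale differences, hence orthogonal. Moreover, $\E\|v_k\|_R^2\le\E\|Y_k\|_R^2\le B_R^4\mass c_\infty D_k^2$. By Lemma~\ref{lem:apriori} and $\omega\eta<1/4$,
\begin{equation}\label{eq:second}
\E\Big\|\sum_{k<n}\gamma_k\Pi_{k+1}v_k\Big\|_R
\le\eta\Big(\sum_{k<n}\frac{D_k^2}{(k+1)^2}\Big)^{1/2}
\le2\eta D_0\Big(\sum_{k\ge1}k^{-3/2}\Big)^{1/2}\le4\eta D_0 .
\end{equation}

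\subsection{Third term}

This is the only step that uses the law of the initialization. For nonzero $u,u'\in\R^{d+1}$, define
\begin{gather*}
\Gi(u,u')=\frac1m\sum_{i=1}^m\un\{W_i^{(0)\top}u\ge0,\ W_i^{(0)\top}u'\ge0\}\,A_iA_i^\top,\\
F(u,r)=\frac1m\,\#\big\{i:|W_i^{(0)\top}u|\le r\|u\|\big\},\qquad
Q(u)=\sup_{r\ge0}\big(F(u,r)-3\sqrt r\big),\\
\Psi(u,u')=\frac1d\big\|\Gi(u,u')-h(u,u')\Id_d\big\|+Q(u)+Q(u').
\end{gather*}
Thus $F(u,r)$ bounds the fraction of neurons that can switch at $u$ when each weight vector moves by at most $r$. The supremum in $Q$ will let us take $r$ random.

\begin{lemma}\label{lem:init}
With probability at least $1-\delta$ over the initialization,
\begin{equation}\label{eq:event}
\|\Psi\|_{L_4(\nu\otimes\nu)}\le6\big(\log(\rme/\delta)/m\big)^{1/4}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $u,u'$. Each of the three terms of $\Psi(u,u')$ lies in $[0,1]$ and changes by at most $1/m$ when one neuron $(A_i,W_i^{(0)})$ is changed. For the first term, this is because two positive semidefinite matrices of norm at most $d$ differ by at most $d$ in norm.

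Each term also has second moment at most $1/m$. Indeed, $\Gi(u,u')$ is an average of $m$ independent matrices with mean $h(u,u')\Id_d$ and Frobenius norm at most $d$, so $\E\|\Gi-h\Id_d\|_F^2\le d^2/m$. For $Q$, let $E_j$ be the event that $F(u,j/(9m))\ge j/m$, for $1\le j\le m$. A standard normal variable lies in $[-r,r]$ with probability at most $r$, so
\[
\Prob(E_j)\le\binom mj\Big(\frac j{9m}\Big)^j\le\Big(\frac\rme9\Big)^j\le3^{-j}.
\]
If $F(u,r)=j/m>3\sqrt r$, then $r\le j/(9m)$ and $E_j$ occurs. Hence $Q(u)\le\sum_j(j/m)\un_{E_j}$, and $\E Q(u)^2\le\E Q(u)\le m^{-1}\sum_jj3^{-j}\le1/m$.

The fourth moments are then at most $1/m$ as well. By Minkowski, Jensen and Fubini, $\E\|\Psi\|_{L_4(\nu\otimes\nu)}\le3m^{-1/4}$. This norm changes by at most $3/m$ when one neuron is changed. By bounded differences, it is at most $3m^{-1/4}+3\sqrt{\log(1/\delta)/(2m)}$ with probability at least $1-\delta$. This proves~\eqref{eq:event} when $\log(\rme/\delta)\le m$. Otherwise~\eqref{eq:event} follows from $\Psi\le3$.
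\end{proof}

\begin{lemma}\label{lem:third}
If~\eqref{eq:event} holds, then $\sum_{k<N}\gamma_k\E\|r_k\|_R\le29\,(\mathfrak m_\star/m)^{1/4}\,\eta D_0$.
\end{lemma}

\begin{proof}
\emph{Step 1: displacement of the weights.}
Let $S=\sum_{k=1}^Nk^{\omega\eta-1}$, so that $\sum_{k<N}\gamma_kD_k\le2C_\gamma SD_0$ by Lemma~\ref{lem:apriori}. Let $\rho=\max_{i\le m,\,k\le N}\|\Wt_i^{(k)}-W_i^{(0)}\|$. We sum the updates and use $\|A_i\|=\sqrt d$ and $\E[c_k\|e_k\|]\le(\E c_k)^{1/2}D_k=\sqrt{\mass}\,D_k$. This gives
\begin{equation}\label{eq:rho}
\E\rho\le B_R\sqrt{d/m}\,\sum_{k<N}\gamma_k\E[c_k\|e_k\|]\le2B_RC_\gamma SD_0\sqrt{d\mass/m}.
\end{equation}

\emph{Step 2: perturbation of the kernel.}
Suppose that neuron $i$ is counted in neither $F(u,\rho)$ nor $F(U_k,\rho)$. Its preactivations at $u$ and at $U_k$ then keep their initial signs up to time $N$, so it contributes the same matrix to $G_k(u)$ and to $\Gi(u,U_k)$. For any other neuron, the two contributions differ by at most $d/m$ in norm. Since $F(\cdot,\rho)\le Q+3\sqrt\rho$,
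\[
\|G_k(u)-h(u,U_k)\Id_d\|\le d\big(\Psi(u,U_k)+6\sqrt\rho\big).
\]
By Cauchy--Schwarz, which requires no independence between $\rho$ and the samples,
\begin{align*}
\E\|r_k\|_R&\le dB_R^2\,\E\Big[c_k\|e_k\|\big(\|\Psi(\cdot,U_k)\|_R+6\sqrt{\mass\rho}\big)\Big]\\
&\le dB_R^2D_k\Big(\|\Psi\|_{L_2(\mu_R\otimes\mu_R)}+6\sqrt{c_\infty\mass\,\E\rho}\Big).
\end{align*}
H\"older's inequality and $\mu_R\le c_\infty\nu$ give
\[
\|\Psi\|_{L_2(\mu_R\otimes\mu_R)}\le\sqrt{\mass}\,\|\Psi\|_{L_4(\mu_R\otimes\mu_R)}\le\sqrt{c_\infty\mass}\,\|\Psi\|_{L_4(\nu\otimes\nu)} .
\]

\emph{Step 3: summation.}
Summing over $k$ and using~\eqref{eq:event} and~\eqref{eq:rho}, we obtain
\[
\sum_{k<N}\gamma_k\E\|r_k\|_R\le12\,\eta D_0\bigg[\Big(\frac{d^4S^4\log(\rme/\delta)}m\Big)^{1/4}
+\sqrt2\,\Big(\frac{d^5S^6\mass B_R^2C_\gamma^2D_0^2}m\Big)^{1/4}\bigg].
\]
On the one hand, $S\le N^{\omega\eta}\log(\rme N)$. On the other hand, $\omega\eta\le d\eta<1$ gives $S\le\int_0^Nz^{d\eta-1}\rmd z=N^{d\eta}/(d\eta)$. Multiplying these two bounds yields $dS^2\le V_N$. Both numerators above are therefore at most $\mathfrak m_\star$, and $12(1+\sqrt2)<29$.
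\end{proof}

\subsection{Final bound}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The event~\eqref{eq:event} does not involve $R$, $C_\gamma$, $n$, $N$ or $(a,b,p)$. On this event, \eqref{eq:decomp}, \eqref{eq:first}, \eqref{eq:second} and Lemma~\ref{lem:third} give
\[
\E\|\Delta_n\|_R\le\Err_{\rm spec}/\sqrt2+\big(4+29(\mathfrak m_\star/m)^{1/4}\big)\eta D_0 .
\]
Lemma~\ref{lem:loc} concludes the proof, since $4/\sqrt2<3$ and $29/\sqrt2<21$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ssl}]
Since $\Theta\ge1$, we have $\mathfrak m_R\ge(1\vee\mass B_R^2C_\gamma^2)\,V_N^4\,d^3\log(\rme/\delta)$. As $V_N\ge1$, it follows that $\mathfrak m_\star\le(1\vee D_0^2)\,\mathfrak m_R\le m$. The middle term in Theorem~\ref{th:main} is then at most $24\eta D_0\le\Err_{\rm sto}$.
\end{proof}

\section{Additional Remarks on the Growth Condition}\label{app:growth}

These two remarks are not used in the proof. They explain why~\eqref{eq:growth} is stated with a fourth moment.

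\paragraph{The moment condition can always be met.}
We have $\|f(u;W)\|\le\sqrt d\,\|W\|_F\|u\|$, so~\eqref{eq:sgd} gives
\[
\|W^{(k+1)}\|_F\le\big(1+\gamma_kc_\infty d\|U_k\|^2\big)\|W^{(k)}\|_F+\gamma_kc_\infty\sqrt d\,\|X_0^{(k)}\|\,\|U_k\| .
\]
The $k$-th sample is independent of $W^{(k)}$ and has moments of all orders. Hence $\E_\sgd\|W^{(n)}\|_F^4<\infty$ for every $n$, and~\eqref{eq:growth} holds with $p=1$ and some finite $a,b$.

\paragraph{The pathwise condition cannot.}
For almost every initialization, no constants $a,b,p$ give the bound $\|f(x,t;W^{(1)})\|\le a+b\|x\|^p$ for all $(x,t)$ and almost every sample. To see this, let $v$ be the first basis vector of $\R^{d+1}$. Since $f(v;W)-f(-v;W)=AWv/\sqrt m$, such constants would bound $AW^{(1)}v$. Almost surely, all the $W_i^{(0)\top}v$ are nonzero and $AW^{(0)}v\ne0$. After changing the sign of $v$ if necessary, $y=f(v;W^{(0)})$ is nonzero. This vector is in the span of the columns $A_i$ that are active at $v$, so $\Gi(v,v)y\ne0$. For samples with $X_0^{(0)}=O(1)$ and $U_0=zv+O(1)$ as $z\to\infty$,
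\[
A(W^{(1)}-W^{(0)})v/\sqrt m=-\gamma_0\,c(t_0)\big(z^2\,\Gi(v,v)y+O(z)\big).
\]
For every $z$, such samples occur with positive probability and with $c(t_0)$ bounded below. Thus $AW^{(1)}v$ is unbounded. With a literally pathwise hypothesis, the original statement would therefore hold vacuously, whatever the constant in its width condition. Theorem~\ref{th:main} and Corollary~\ref{cor:ssl} assume only~\eqref{eq:growth}, and so apply to the actual iterates.

\end{document}
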